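# When Negative Divergence Is Necessary: Optimal Convex Margin-based Loss Functions for Linear Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kwon and Zou (2023) showed that a margin-based loss can diverge to $-\infty$ and still be classification-calibrated. We ask whether such a loss can be more accurate than every non-negative one, and we show that it can. Suppose that the input distribution is well-behaved, the best linear classifier has error at most $\eta$, and the labels are otherwise arbitrary. We determine, up to constants, the worst-case excess risk of every convex, Lipschitz, calibrated loss. For bounded inputs it is $\sqrt\eta$ for the hinge and logistic losses, $\eta\log(1/\eta)$ for the leaky hockey stick (LHS) loss, and $\eta$ for the power losses $L_r$ of Kwon and Zou. Whatever the tails of the input, $L_r$ attains the best rate available to a convex calibrated loss. Conversely, every loss that attains this rate diverges to $-\infty$ at least polynomially, even if an oracle tunes the ridge penalty. When the input density has a given modulus of continuity, some non-negative loss is optimal if and only if the modulus satisfies Dini's condition, and this happens if and only if the LHS loss is optimal. We also give a finite-sample bound.

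**Keywords:** agnostic learning, classification-calibrated, convex surrogate, label noise, negatively divergent loss

## 1. Introduction

We consider binary classification with a linear rule. A random pair $(X,Y)$ takes values in $\mathbb R^p\times\{-1,1\}$, and a vector $\beta$ predicts $Y$ by $\operatorname{sgn}(\beta^TX)$. Let $R(\beta)=\operatorname{pr}(Y\beta^TX\le0)$ be its misclassification rate, and let $\mathrm{OPT}=\min_{\|w\|=1}R(w)$. The Bayes rule need not be linear. Since $R$ is hard to minimize, one chooses a convex loss $L$ and solves

$$\beta_\lambda\in\operatorname*{argmin}_{\beta}\ \mathrm E[L(Y\beta^TX)]+\lambda\|\beta\|^2,\qquad\lambda\ge0. \tag{1}$$

We write $\hat\beta_\lambda$ for a solution when the expectation is replaced by the average over $n$ independent observations.

The usual losses are non-negative. Kwon and Zou (2023) observed that they need not be. They introduced the leaky hockey stick (LHS) loss and a family of power losses indexed by $r>1$:

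$$L_{\rm LHS}(u)=\begin{cases}1-u,&u\le1,\\-\log u,&u>1,\end{cases}\qquad L_r(u)=\begin{cases}1-u,&u\le1,\\ r(1-u^{1/r}),&u>1.\end{cases}$$

They proved that these losses are classification-calibrated, studied their kernel classifiers, and found the LHS classifier competitive with the support vector machine. Their work shows that negative divergence is permissible. It leaves open whether it is ever needed: is there an accuracy guarantee that a negatively divergent loss has and that no non-negative convex loss has?

We show that there is. For well-behaved inputs with $\mathrm{OPT}\le\eta$, the worst-case excess risk of (1) is governed by two averages of the slope of $L$. The loss $L_r$ achieves the best rate that a convex loss can achieve, with no tuning and no knowledge of $\eta$. Every loss that does so must diverge to $-\infty$ at least polynomially. The LHS loss misses the best rate by exactly one logarithmic factor.

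The closest earlier results concern agnostic learning of halfspaces. Diakonikolas et al. (2020) proved that no monotone convex loss guarantees an error of smaller order than $\eta\sqrt{\log(1/\eta)}$, $\eta\log(1/\eta)$ and $\eta^{1-1/\nu}$ for Gaussian, log-concave and $\nu$-heavy-tailed inputs, respectively. Frei et al. (2021) obtained $\tilde O(\sqrt\eta)$ for the logistic loss under sub-exponential tails, with bounds that get worse for losses that decay more slowly. Ji et al. (2022) showed that $\sqrt\eta$ is the true order for the logistic loss. They recovered $\tilde O(\eta)$ by assuming a Lipschitz density or by adding a second optimization stage. To our knowledge, no fixed loss was known to attain the lower bounds of Diakonikolas et al. over the well-behaved class. The loss $L_r$ attains all three. Outside the framework (1), error $O(\eta)$ is achievable by iterative localization (Awasthi et al., 2017) or with a non-convex loss (Diakonikolas et al., 2020).

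Losses that are unbounded below have appeared in the study of label noise. The linear loss of van Rooyen et al. (2015) is invariant to symmetric noise, but it can be inaccurate on clean data (Long and Servedio, 2022). Diakonikolas et al. (2019) use a leaky ReLU whose leak is tuned to the noise level. One may view $L_r$ as a loss that finds a suitable leak by itself.

Section 2 gives the setting, and Section 3 states matching upper and lower bounds. Section 4 characterizes the optimal losses. Section 5 treats finite samples, Section 6 lists examples, and Section 7 concludes. All proofs are in Appendix A.

## 2. Worst-case Excess Risk

### 2.1 Well-behaved distributions

Fix a non-increasing function $q:[0,\infty)\to[0,\infty)$ with $q(1)>0$ such that $2\pi sq(s)$ is the density of a random variable $S$ with $\mathrm ES<\infty$. Then $\mathrm E(1/S)=2\pi\int_0^\infty q$ is also finite. Fix $\kappa\ge4$ and a concave non-decreasing $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$. By concavity, $\omega(t)\ge t$ on $[0,1]$ and $\omega(at)\le a\omega(t)$ for $a\ge1$.

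**Assumption 1** *The projection of $X$ on each two-dimensional subspace has a Lebesgue density $h$ which, in polar coordinates $(s,\varphi)$, satisfies*

*(a) $h(s,\varphi)\le\kappa q(s)$ for all $s$, and $h(s,\varphi)\ge q(1)/\kappa$ for $s\le1$;*

*(b) $|h(s,\varphi)-h(s,\varphi')|\le\kappa q(s)\,\omega(|\varphi-\varphi'|)$.*

The main case is $\omega_0(t)=\mathbb 1\{t>0\}$, for which (b) follows from (a). This is essentially the well-behaved class of Diakonikolas et al. (2020), without the requirement of isotropy. With an exponential $q$, it contains all isotropic log-concave distributions after a fixed rescaling. The choice $\omega(t)=\min(t,1)$ gives a form of the Lipschitz condition of Ji et al. (2022).

Let $\mathcal P(\eta)$ be the set of distributions, in all dimensions $p\ge2$, that satisfy Assumption 1 and have $\mathrm{OPT}\le\eta$. For $0<\eta\le1$, define

$$\tau(\eta)=\mathrm E[S\,\mathbb 1\{S>t_\eta\}],\qquad\text{where }\operatorname{pr}(S>t_\eta)=\eta.$$

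As $\eta\to0$, $\tau(\eta)$ has order $\eta$ if $q$ has compact support. It has order $\eta\sqrt{\log(1/\eta)}$ if $q$ is Gaussian, $\eta\log(1/\eta)$ if $q$ is exponential, and $\eta^{1-1/\nu}$ if $q(s)\propto(1+s)^{-2-\nu}$ with $\nu>1$.

### 2.2 Loss functions

By a *loss* we mean a convex $L:\mathbb R\to\mathbb R$ that is differentiable at zero with $L'(0)=-1$ and satisfies $\mathrm E|L(\rho S)|<\infty$ for all real $\rho$. Up to scaling, the derivative condition is the calibration criterion of Bartlett et al. (2006). The moment condition makes the objective in (1) finite, and it is automatic if $L$ is Lipschitz.

Let $\ell$ be minus the right derivative of $L$, so that $\ell$ is non-increasing and $\ell(0)=1$. A loss is *regular* if it is Lipschitz, with constant $\Lambda$, and $\ell(u)\to0$ as $u\to\infty$. The hinge, logistic, LHS and $L_r$ losses are regular. We measure a loss by

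$$\mathcal E_L(\eta)=\sup_{P\in\mathcal P(\eta)}\ \inf_{\lambda>0}\ \{R(\beta_\lambda)-\mathrm{OPT}\},$$

which allows it the best penalty for each distribution.

For a non-increasing loss and $\rho\ge0$, put

$$A(\rho)=\int_0^1\omega(t)\,\ell(\rho t)\,dt,\qquad B(\rho)=\int_0^1t\,\ell(\rho t)\,dt.$$

Both functions are positive, continuous and non-increasing, and $\ell/2\le B\le A\le1$. For a regular loss, $B$ decreases from $1/2$ to $0$, and we define

$$\Psi(\epsilon)=\sup\{A(\rho):B(\rho)\le\epsilon\},\qquad b(\lambda)=\inf_{\rho>0}\{B(\rho)+\lambda\rho\}.$$

Note that $b(\lambda)\to b(0)=0$ as $\lambda\to0$. We also have

$$\min(\epsilon,1/2)\le\Psi(\epsilon)\le\sqrt{2\epsilon}. \tag{2}$$

The first inequality follows from $A\ge B$. The second holds because $\int_0^1tf(t)\,dt\ge(\int_0^1f)^2/2$ whenever $0\le f\le1$.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $q$, on $\kappa$ and, in statements about Lipschitz losses, on $\Lambda$. In particular, they do not depend on the dimension.

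## 3. Matching Bounds

### 3.1 Upper bound

**Theorem 1** *(Upper bound) Let $L$ be regular, $0<\eta\le1$ and $P\in\mathcal P(\eta)$. For every $\lambda\ge0$, every solution of (1) satisfies*

$$R(\beta_\lambda)-\mathrm{OPT}\le C\,\Psi\big(C\{\tau(\eta)+b(\lambda)\}\big).$$

For $L_r$ we have $\ell(u)=\min\{1,u^{-(r-1)/r}\}$ when $u>0$. Hence $\ell(\rho t)\le t^{-(r-1)/r}\ell(\rho)$ for $0<t\le1$, and

$$A(\rho)\le r\ell(\rho)\le2rB(\rho). \tag{3}$$

Thus $\Psi(\epsilon)\le2r\epsilon$, and the unpenalized $L_r$ classifier has excess risk at most $Cr\,\tau(\eta)$.

**Remark 1** *(Existence) For $\lambda>0$, problem (1) has a unique solution. For $\lambda=0$ and regular $L$, a solution exists when $\mathrm{OPT}>0$. Indeed, the convex objective has asymptotic slope $\ell(-\infty)\,\mathrm E(Yw^TX)_->0$ in every direction $w$.*

### 3.2 Lower bound

One distribution is hard for all regular losses and all penalties at once.

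**Theorem 2** *(Lower bound) For $0<\eta\le1/24$, there is a distribution $P_\eta\in\mathcal P(\eta)$ with $p=2$, a linear Bayes rule and Bayes risk $\eta$, such that for every regular loss and every $\lambda\ge0$,*

$$R(\beta_\lambda)-\eta\ge c\,\Psi(c\,\tau(\eta)).$$

*Almost surely, the same bound holds for $\liminf_{n\to\infty}\inf_{\lambda\ge0}\{R(\hat\beta_\lambda)-\eta\}$, where the infimum is over all solutions.*

The construction combines the skewed mass near the boundary used by Ji et al. (2022) with the distant label flips used by Diakonikolas et al. (2020). Theorems 1 and 2 together give

$$c\,\Psi(c\,\tau(\eta))\le\mathcal E_L(\eta)\le C\,\Psi(C\,\tau(\eta)). \tag{4}$$

### 3.3 Geometric picture

The following informal account may help in reading the proofs. Each point pulls on $\beta$ with weight $\ell(Y\beta^TX)$. Mislabelled points shorten $\beta$ with a total force of up to $\tau(\eta)$. Correctly classified points lengthen it with a force of order $B(\|\beta\|)$. The balance between these two forces fixes $\|\beta\|$.

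Correctly classified points also rotate $\beta$, with a force of up to $A(\|\beta\|)$, if the density differs on the two sides of the boundary. A rotation by $\theta$ meets a restoring force of order $\theta$. Points close to the boundary rotate $\beta$ but hardly lengthen it, and a non-negative loss puts nearly all its weight on such points. The loss $L_r$ keeps a fixed share of the weight far from the boundary.

## 4. Necessity of Negative Divergence

We call a loss *rate-optimal* if $\mathcal E_L(\eta)=O(\tau(\eta))$ as $\eta\to0$. Part (a) of the next theorem justifies the name. It extends the lower bound of Diakonikolas et al. (2020) to our classes and to tuned penalties. The necessary conditions in (b) and (c) do not assume that the loss is Lipschitz or monotone.

**Theorem 3** *(Optimal losses)*

*(a) Every loss satisfies $\mathcal E_L(\eta)\ge c\,\tau(\eta)$ for all small $\eta$.*

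*(b) Every rate-optimal loss is non-increasing and satisfies $\sup_\rho A(\rho)/B(\rho)<\infty$. A Lipschitz loss is rate-optimal if and only if it is regular and this supremum is finite.*

*(c) Let $\omega=\omega_0$. For a non-increasing loss, the supremum is finite if and only if*

$$\liminf_{u\to\infty}\frac{u\,\ell(u)}{L(0)-L(u)}>0. \tag{5}$$

*Consequently, every rate-optimal loss satisfies $L(u)\le-u^\gamma$ for some $\gamma>0$ and all large $u$.*

So on the well-behaved class, no loss that is bounded below is rate-optimal. By (3), every $L_r$ is rate-optimal for all $q$ and $\omega$. At the other extreme, $\omega(t)=\min(t,1)$ gives $A=B$, and then every regular loss is rate-optimal. The next theorem locates the transition.

**Theorem 4** *(Dini threshold) The following statements are equivalent.*

*(i) $\int_0^1\omega(t)\,t^{-1}dt<\infty$.*

*(ii) Some non-negative loss is rate-optimal.*

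*(iii) The LHS loss is rate-optimal.*

In particular, continuity of the density alone does not remove the need for negative divergence.

## 5. Finite-sample Guarantee

**Theorem 5** *(Empirical risk minimization) Let $\omega=\omega_0$, and suppose that $\mathrm Ee^{2aS}<\infty$ for some $a>0$. Let $L$ be regular and differentiable, $0<\eta\le1$, $P\in\mathcal P(\eta)$, $n\ge3$ and $0<\delta<1$. Put $\zeta=\{p\log n+\log(1/\delta)\}/n$. With probability at least $1-\delta$, for all $\lambda\ge0$ and all solutions $\hat\beta_\lambda$,*

$$R(\hat\beta_\lambda)-\mathrm{OPT}\le C\,\Psi\big(C\{\tau(\eta)+b(\lambda)+\zeta\log n\}\big).$$

For $L_r$ we have $B(\rho)\le\rho^{-(r-1)/r}$, so $b(\lambda)\le2\lambda^{(r-1)/(2r-1)}$. For example, take $r=2$, an exponential $q$ and any $0<\lambda\le n^{-3}$. Then

$$R(\hat\beta_\lambda)\le C\{\eta\log(e/\eta)+\zeta\log n\}.$$

Thus $\tilde O(p/\epsilon)$ observations give error $O(\eta\log(1/\eta)+\epsilon)$. The two-stage method of Ji et al. (2022) reaches this error with $\tilde O(p/\epsilon^2)$ observations.

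## 6. Examples

Let $\omega(t)=t^\alpha$ on $(0,1]$, where $\alpha=0$ corresponds to $\omega_0$. Then

$$A(\rho)=\rho^{-1-\alpha}\int_0^\rho u^\alpha\ell(u)\,du,\qquad B(\rho)=\rho^{-2}\int_0^\rho u\,\ell(u)\,du.$$

Substituting in (4) gives Table 1. DWD stands for distance weighted discrimination (Marron et al., 2007), whose generalized loss decays like $u^{-k}$ (Wang and Zou, 2018).

| Loss | $B(\rho)$ | $\mathcal E_L$ for $\alpha=0$ | $\mathcal E_L$ for $0<\alpha<1$ |
|---|---|---|---|
| Hinge, logistic | $\rho^{-2}$ | $\tau^{1/2}$ | $\tau^{(1+\alpha)/2}$ |
| DWD, $k=1$ | $\rho^{-2}\log\rho$ | $\{\tau/\log(1/\tau)\}^{1/2}$ | $\{\tau/\log(1/\tau)\}^{(1+\alpha)/2}$ |
| DWD, $0<k<1$, $k\ne\alpha$ | $\rho^{-1-k}$ | $\tau^{1/(1+k)}$ | $\tau^{\min\{1,(1+\alpha)/(1+k)\}}$ |
| LHS | $\rho^{-1}$ | $\tau\log(1/\tau)$ | $\tau$ |
| $L_r$ | $\rho^{-(r-1)/r}$ | $\tau$ | $\tau$ |

Table 1: Exact orders as $\rho\to\infty$ and $\tau=\tau(\eta)\to0$.

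By (2), the hinge and logistic losses have the worst rate of any regular loss when $\alpha=0$. This contrasts with the distribution-free setting based on margin error, where the hinge loss is essentially the best convex loss (Ben-David et al., 2012).

## 7. Concluding Remarks

For linear classification with a fixed convex loss, non-negativity has a price. It excludes the optimal rate unless the input density is Dini continuous, whereas the losses $L_r$ attain that rate for every modulus and every tail.

The results have three limitations. They concern classifiers without an intercept. The necessity statement concerns a loss fixed in advance, and it does not apply to a family of losses whose shape is tuned to $\eta$. For losses that are not Lipschitz, we prove necessary conditions but do not determine the exact rate.

## Appendix A. Proofs

Let $G(\beta)=\mathrm E[\ell(Y\beta^TX)YX]$. By convexity, the moment condition on $L$ implies $\mathrm E[S|\ell(\rho S)|]<\infty$ for all real $\rho$. Under Assumption 1, $Y\beta^TX$ has no atoms if $\beta\ne0$, and $L$ is differentiable at zero. We may therefore differentiate under the expectation, and every solution of (1) satisfies

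$$G(\beta)=2\lambda\beta. \tag{6}$$

For differentiable $L$, the same equation holds under the empirical distribution. Note also that $R(0)=1$.

### A.1 Lemma 1 and its proof

Write $\beta=\rho w$ with $\rho\ge0$ and $\|w\|=1$. Let $w^*$ be a unit vector at angle $\theta\in[0,\pi]$ to $w$. Define

$$N=\{Yw^{*T}X\le0\},\qquad D=\{(w^TX)(w^{*T}X)\le0\},\qquad W=\ell(\rho|w^TX|).$$

If $0<\theta<\pi/2$, let $v=(w^*-w\cos\theta)/\sin\theta$, a unit vector orthogonal to $w$. We take $\operatorname{sgn}(0)=0$.

**Lemma 1** *Let $L$ be regular. Consider any distribution with $\mathrm E\|X\|<\infty$ under which (6) holds, and put $\epsilon=\sup_{\|e\|=1}\mathrm E[\mathbb 1_N|e^TX|]$. Then*

$$\mathrm E[\max(W,\mathbb 1_D)\,|w^{*T}X|]\le(1+\Lambda)\epsilon+2\lambda\rho\cos\theta. \tag{7}$$

*If $0<\theta<\pi/2$, then also*

$$\mathrm E[\mathbb 1_D|v^TX|]\le\big|\mathrm E[W\operatorname{sgn}(w^TX)\,v^TX]\big|+(2+\Lambda)\epsilon. \tag{8}$$

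**Proof** Let $\sigma=\ell(Y\beta^TX)$. We have $0\le W\le\sigma\le\Lambda$ and $W\le1$. On $D\setminus N$ we have $Yw^TX\le0$, so $\sigma\ge1$ there. Off $N$, $Yw^{*T}X=|w^{*T}X|$. Hence

$$\sigma Yw^{*T}X\ge\{\max(W,\mathbb 1_D)-(1+\Lambda)\mathbb 1_N\}\,|w^{*T}X|.$$

By (6), the left side has expectation $2\lambda\rho\cos\theta$. This proves (7).

For (8), we claim that

$$\sigma Yv^TX\ge W\operatorname{sgn}(w^TX)\,v^TX+\{\mathbb 1_D-(2+\Lambda)\mathbb 1_N\}\,|v^TX|.$$

Off $N\cup D$, equality holds because $Y=\operatorname{sgn}(w^TX)$ and $\sigma=W$. On $D\setminus N$ we have $Yw^{*T}X>0\ge Yw^TX$, and so $Yv^TX>0$. There the left side is at least $|v^TX|$ and the first term on the right is non-positive. On $N$, the left side is at least $-\Lambda|v^TX|$ and the right side is at most that. The claim follows. By (6), its left side has expectation zero. ∎

### A.2 Lemma 2 and its proof

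**Lemma 2** *Let $L$ be regular, and let Assumption 1 hold.*

*(i) If $\operatorname{pr}(N)\le\eta$, then $\epsilon\le\kappa\tau(\eta)$.*

*(ii) $\operatorname{pr}(D)\le\kappa\theta/\pi$. If $\theta\ge\pi/2$, then $\mathrm E[\mathbb 1_D|w^{*T}X|]\ge c$. If $0<\theta<\pi/2$, then $\mathrm E[\mathbb 1_D|v^TX|]\ge c\theta$.*

*(iii) $\mathrm E[W|w^{*T}X|]\ge cB(\rho)$.*

*(iv) If $0<\theta<\pi/2$, then $|\mathrm E[W\operatorname{sgn}(w^TX)v^TX]|\le CA(\rho)$. If moreover $\omega=\omega_0$, then $\mathrm E[W|v^TX|]\le CA(\rho)$.*

**Proof** (i) For a unit vector $e$,

$$\mathrm E[\mathbb 1_N|e^TX|]\le t_\eta\eta+\mathrm E(|e^TX|-t_\eta)_+\le t_\eta\eta+\kappa\,\mathrm E(S-t_\eta)_+\le\kappa\tau(\eta).$$

For the other parts, project on a plane containing $w$ and $w^*$. Choose coordinates in which $w=(1,0)$ and $w^*=(\cos\theta,\sin\theta)$, so that $v=(0,1)$.

(ii) Up to a null set, $D$ consists of the sector $\pi/2\le\varphi\le\pi/2+\theta$ and its reflection in the origin. This gives the first bound. For the other two, integrate over the part of the sector with $s\le1$. If $\theta\ge\pi/2$, the angular integral is at least $\int_\theta^{\theta+\pi/2}\cos(\varphi-\theta)\,d\varphi=1$. If $\theta<\pi/2$, it is $\int_{\pi/2}^{\pi/2+\theta}\sin\varphi\,d\varphi=\sin\theta\ge2\theta/\pi$.

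(iii) For $|x_1|\le1/2$, pairing $x_2$ with $-x_2$ gives

$$\int_{-1/2}^{1/2}|x_1\cos\theta+x_2\sin\theta|\,dx_2\ge\max\{|x_1\cos\theta|,\ \tfrac14\sin\theta\}\ge|x_1|/3.$$

The density is at least $q(1)/\kappa$ on $[-1/2,1/2]^2$. The expectation is therefore at least a constant times $\int_0^{1/2}t\,\ell(\rho t)\,dt=B(\rho/2)/4\ge B(\rho)/4$.

(iv) For $s<1$,

$$A(\rho s)=s^{-1}\int_0^s\omega(t/s)\,\ell(\rho t)\,dt\le s^{-2}A(\rho).$$

For $s\ge1$ we have $A(\rho s)\le A(\rho)$. Thus $\mathrm E[SA(\rho S)]\le\mathrm E(S+1/S)\,A(\rho)$.

Now pair $(x_1,x_2)$ with $(-x_1,x_2)$, where $x_1=s\sin\psi$, $|x_2|=s\cos\psi$ and $0<\psi<\pi/2$. The integrand takes opposite values at the two points. Their angular distance is $2\psi\le\pi\sin\psi$, so their densities differ by at most $\pi\kappa q(s)\omega(\sin\psi)$. Therefore

$$\big|\mathrm E[W\operatorname{sgn}(w^TX)v^TX]\big|\le2\pi\kappa\int_0^\infty\!\!\int_0^{\pi/2}s^2q(s)\,\omega(\sin\psi)\,\ell(\rho s\sin\psi)\cos\psi\,d\psi\,ds=\kappa\,\mathrm E[SA(\rho S)].$$

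If $\omega=\omega_0$, the bound $h\le\kappa q$ gives $\mathrm E[W|v^TX|]\le(2\kappa/\pi)\,\mathrm E[SA(\rho S)]$ by the same integration. ∎

### A.3 Proof of Theorem 1

Let $w^*$ attain $\mathrm{OPT}$. By (2), we may assume that $\tau(\eta)$ is smaller than any fixed constant, since otherwise the claim is trivial.

If $\theta\ge\pi/2$, then (7) and Lemma 2(i)–(ii) give $c\le C\tau(\eta)$, a contradiction. This also excludes $\beta=0$, for which we may take $w=-w^*$. If $\theta=0$, there is nothing to prove.

Let $0<\theta<\pi/2$. By (7) and Lemma 2(iii), $B(\rho)\le C\{\tau(\eta)+\lambda\rho\}$. For any $\bar\rho>0$, either $\rho\ge\bar\rho$ and $B(\rho)\le B(\bar\rho)$, or $\lambda\rho\le\lambda\bar\rho$. Taking the infimum over $\bar\rho$ yields

$$B(\rho)\le C\{\tau(\eta)+b(\lambda)\},\qquad\text{and so}\qquad A(\rho)\le\Psi\big(C\{\tau(\eta)+b(\lambda)\}\big).$$

By (8) and Lemma 2, $\theta\le C\{A(\rho)+\tau(\eta)\}$. Finally, $R(\beta)-\mathrm{OPT}\le\operatorname{pr}(D)\le\kappa\theta/\pi$, and (2) absorbs the term $\tau(\eta)$. ∎

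### A.4 Lemma 3 and its proof

We first define $P_\eta$. Let $\tilde\omega$ be the odd extension of $\omega$, and put

$$g(\varphi)=1-\tfrac12\tilde\omega(\sin4\varphi).$$

Let $X\in\mathbb R^2$ have density $q(s)g(\varphi)$. Since $g-1$ is odd, this is a probability density. The radius of $X$ is independent of its angle and is distributed as $S$, so we denote it by $S$. We have $1/2\le g\le3/2$. Subadditivity of $\omega$ gives $|\tilde\omega(x)-\tilde\omega(x')|\le2\omega(|x-x'|)$, and hence $|g(\varphi)-g(\varphi')|\le4\omega(|\varphi-\varphi'|)$. Thus Assumption 1 holds.

Let $Z=\operatorname{sgn}(X_1)X=S(\cos\Phi,\sin\Phi)$. The angle $\Phi$ has density $\bar g=\pi^{-1}g\,\mathbb 1_{(-\pi/2,\pi/2)}$. With $T=t_{24\eta}$, define

$$F=\{S>T,\ -\pi/3\le\Phi\le-\pi/6\}.$$

Set $Y=\operatorname{sgn}(X_1)$, except that on $F$ the label is flipped with probability $1/4$. The function $g-1$ is odd about $-\pi/4$, so the angular interval has probability $1/6$. The Bayes rule is therefore $\operatorname{sgn}(x_1)$, and its risk is $\eta$.

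In Sections A.4–A.6, write $\beta=\rho w$ with $w=(\cos\theta,\sin\theta)$, $v=(-\sin\theta,\cos\theta)$ and $|\theta|\le\pi$. Since $|2\operatorname{pr}(Y=1\mid X)-1|\ge1/2$ and $g\ge1/2$,

$$R(\beta)-\eta\ge|\theta|/(4\pi). \tag{9}$$

For a non-increasing loss, define

$$M_\eta(\rho)=\mathrm E[S\,\ell(-\rho S/4)\,\mathbb 1\{S>T\}],\qquad Q=\mathrm E[S\,\ell(-\rho|\theta|S)].$$

Note that $M_\eta(\rho)\ge\ell(-\rho T/4)\,\tau(\eta)\ge\tau(\eta)$.

**Lemma 3** *Let $L$ be any non-increasing loss, $\rho>0$ and $|\theta|\le1/4$. Under $P_\eta$,*

$$w^TG(\beta)\le CB(\rho)-M_\eta(\rho)/96,\qquad v^TG(\beta)\ge cA(\rho)-C|\theta|Q,$$

*where $c$ and $C$ depend only on $q$.*

**Proof** By construction,

$$G(\beta)=\mathrm E[\ell(\beta^TZ)Z]-\tfrac14\mathrm E\big[\{\ell(\beta^TZ)+\ell(-\beta^TZ)\}Z\,\mathbb 1_F\big].$$

On $F$, the angle $\Phi-\theta$ lies in $[-5\pi/12,-\pi/12]$. Hence $w^TZ\ge S/4$ and $v^TZ\le0$ there. The second term of $G$ thus contributes at most $-M_\eta(\rho)/96$ to $w^TG$, and a non-negative amount to $v^TG$.

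Consider the first term. The density of $w^TX$ is at most $3\int_0^\infty q$. Splitting at $|w^TX|=1$ gives

$$\mathrm E[\ell(\beta^TZ)\,w^TZ]\le\mathrm E[\ell(\rho|w^TX|)\,|w^TX|]\le CB(\rho)+\ell(\rho)\,\mathrm ES\le CB(\rho).$$

This proves the first inequality.

For the second, put $\mu(t)=\mathrm E[S\ell(\rho St)]$, a non-negative and non-increasing function. Then

$$J(\theta):=\mathrm E[\ell(\beta^TZ)\,v^TZ]=\int_{\mathbb R}\bar g(\varphi+\theta)\,\mu(\cos\varphi)\sin\varphi\,d\varphi.$$

The integrands of $J(\theta)$ and $J(0)$ vanish unless $|\varphi|\le\pi/2+|\theta|$, and on that set $\mu(\cos\varphi)\le Q$. The total variation of $\bar g$ is at most an absolute constant, so $\int|\bar g(\varphi+\theta)-\bar g(\varphi)|\,d\varphi\le C|\theta|$. Therefore

$$|J(\theta)-J(0)|\le C|\theta|Q. \tag{10}$$

Grouping the four angles $\pm\psi$ and $\pm(\pi/2-\psi)$ gives

$$\begin{aligned}J(0)&=\frac1\pi\int_0^{\pi/4}\omega(\sin4\psi)\{\mu(\sin\psi)\cos\psi-\mu(\cos\psi)\sin\psi\}\,d\psi\\&\ge\frac1\pi\int_0^{\pi/4}\omega(\sin4\psi)\,\mu(\sin\psi)\,(\cos\psi-\sin\psi)\,d\psi.\end{aligned}\tag{11}$$

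For $0\le\psi\le1/4$, we have $\sin4\psi\ge\psi$ and $\cos\psi-\sin\psi\ge1/2$. Also $\mu(\sin\psi)\ge\ell(\rho\psi)\,\mathrm E[S\mathbb 1\{S\le1\}]$. Hence

$$J(0)\ge c\int_0^{1/4}\omega(\psi)\,\ell(\rho\psi)\,d\psi\ge cA(\rho)/16.$$

Together with (10), this proves the second inequality. ∎

### A.5 Proof of Theorem 2

By (9), and since $\Psi\le1$ and $R(0)=1$, we may assume that $\rho>0$ and $|\theta|\le1/4$. Equation (6) gives $w^TG\ge0$ and $v^TG=0$. Since $Q\le\Lambda\,\mathrm ES$, Lemma 3 yields

$$B(\rho)>c\,\tau(\eta),\qquad|\theta|\ge cA(\rho). \tag{12}$$

Every $\rho'$ with $B(\rho')\le c\tau(\eta)$ exceeds $\rho$, so $A(\rho)\ge\Psi(c\tau(\eta))$. The first claim now follows from (9).

For the second claim, let $z_i=y_ix_i$. An empirical solution satisfies $n^{-1}\sum_i\sigma_iz_i=2\lambda\hat\beta_\lambda$, where $\sigma_i$ lies between the two one-sided limits of $\ell$ at $\hat\beta_\lambda^Tz_i$. As a function of $z$, each one-sided limit is an integral, over levels in $[0,\Lambda]$, of indicators of half-planes or of trivial sets.

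The strong law holds uniformly over such indicators multiplied by a fixed integrable function. Apply it with the positive and negative parts of each coordinate of $z$. For $\beta\ne0$, the two one-sided limits give the same expectations. It follows that, almost surely,

$$\|G(\hat\beta_\lambda)-2\lambda\hat\beta_\lambda\|\to0$$

uniformly over all $\lambda$ and all non-zero solutions. Thus (12) holds up to additive errors that tend to zero. The claim follows after decreasing $c$. ∎

### A.6 Proof of Theorem 3

*(Case 1) $L$ is not non-increasing.* We show that $\mathcal E_L(\eta)$ is bounded away from zero. Here $L(u)\ge a|u|-a'$ for some $a,a'>0$. Under Assumption 1, $\mathrm E|w^TX|\ge c$ for all unit $w$. Comparing the objective with its value at zero shows that $\|\beta_\lambda\|\le\bar\rho$, where $\bar\rho$ depends on neither $P$ nor $\lambda$.

Choose $s_0\in(0,1]$ with $\ell(\bar\rho s_0)\ge1/2$. Let $X$ have density $q(s)g(\varphi)$ for $s\le s_0$ and $q(s)$ for $s>s_0$, and let $Y=\operatorname{sgn}(X_1)$. This distribution satisfies Assumption 1 and has $\mathrm{OPT}=0$.

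Fix $0<\rho\le\bar\rho$, and regard $v^TG$ as a function of $\theta$. At $\theta=0$, the region $S>s_0$ contributes zero by symmetry. The region $S\le s_0$ contributes at least a positive constant, by (11) with $\mu(t)=\mathrm E[S\ell(\rho St)\mathbb 1\{S\le s_0\}]$. The argument for (10), applied to each region, shows that $v^TG$ is Lipschitz in $\theta$ with constant at most

$$C\,\mathrm E[S\{|\ell(\bar\rho S)|+\ell(-\bar\rho S)\}]<\infty.$$

Hence $v^TG=0$ forces $|\theta|$ to exceed a positive constant that does not depend on $\lambda$. Since $R(\beta)\ge|\theta|/(2\pi)$, part (a) holds for $L$, and $L$ is not rate-optimal.

*(Case 2) $L$ is non-increasing.* Consider a solution under $P_\eta$ with $\rho>0$ and $|\theta|\le1/4$. Splitting $Q$ at $S=T$ gives

$$Q\le\ell(-\rho T/4)\,\mathrm ES+M_\eta(\rho)\le2\,\mathrm ES\cdot M_\eta(\rho)/\tau(\eta).$$

By (6) and Lemma 3, there are constants $C_1$ and $C_2$, depending only on $q$, such that

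$$M_\eta(\rho)\le C_1B(\rho),\qquad\tau(\eta)A(\rho)\le C_2|\theta|\,M_\eta(\rho). \tag{13}$$

Since $A\ge B$, we obtain $|\theta|\ge\tau(\eta)/(C_1C_2)$. With (9), this proves (a).

Now let $L$ be rate-optimal. If $\ell(\infty)>0$, then $A/B\le2/\ell(\infty)$. So suppose that $\ell(\infty)=0$. By (9), there are $K$ and $\eta_0$ such that, for each $\eta\le\eta_0$, some solution under $P_\eta$ has $\rho>0$ and $|\theta|\le K\tau(\eta)\le1/4$.

Take any $\bar\rho$ so large that $2C_1B(\bar\rho)\le\tau(\eta_0)$. The map $\eta\mapsto M_\eta(\bar\rho)$ is continuous, tends to zero as $\eta\to0$, and is at least $\tau(\eta_0)$ at $\eta_0$. We can therefore choose $\eta\le\eta_0$ with

$$M_\eta(\bar\rho)=2C_1B(\bar\rho).$$

Consider the corresponding solution. Since $M_\eta$ is non-decreasing and $B$ is non-increasing, the first part of (13) forces $\rho<\bar\rho$. The second part then gives

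$$A(\bar\rho)\le A(\rho)\le C_2K\,M_\eta(\rho)\le2C_1C_2K\,B(\bar\rho).$$

As $B$ is positive and continuous, $\sup A/B<\infty$.

If $L$ is Lipschitz and $\ell(\infty)>0$, Lemma 3 gives $|\theta|\ge\min\{1/4,\,cA(\rho)\}$ with $A(\rho)\ge\ell(\infty)/2$. Such a loss is not rate-optimal. If $L$ is regular and $A\le KB$, then $\Psi(\epsilon)\le K\epsilon$, and $L$ is rate-optimal by Theorem 1. This completes (b).

For (c), note that $A(u)=\{L(0)-L(u)\}/u$ when $\omega=\omega_0$. So (5) says that $\liminf\ell/A>0$. Since $B\ge\ell/2$, it implies $\sup A/B<\infty$.

Conversely, suppose that $A\le KB$, and put $a=1/(2K)$. Splitting the integral for $B$ at $t=a$ gives $B(\rho)\le aA(\rho)+\ell(a\rho)$. Hence $A(\rho)\le2K\ell(a\rho)$, and

$$A(a\rho)\le A(\rho)/a\le4K^2\ell(a\rho).$$

This proves (5). Finally, (5) says that the derivative of $\log\{L(0)-L(u)\}$ is eventually at least $2\gamma/u$ for some $\gamma>0$. Integrating gives $L(u)\le-u^\gamma$ for large $u$. ∎

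### A.7 Proof of Theorem 4

Let $I=\int_0^1\omega(t)\,t^{-1}dt\in[1,\infty]$.

*(i) ⇔ (iii).* For the LHS loss, $\rho\,\ell(\rho t)=\min(\rho,1/t)$. By monotone convergence, $\rho A(\rho)\to I$ and $\rho B(\rho)\to1$ as $\rho\to\infty$. Now apply Theorem 3(b).

*(ii) ⇒ (i).* Let $L\ge0$ be rate-optimal. By Theorem 3(b), it is non-increasing and $A\le KB$ for some $K$. By Tonelli's theorem,

$$\int_0^\infty B(\rho)\,d\rho=\int_0^\infty\ell(u)\,du\le L(0)<\infty.$$

Choose $u_0\in(0,1]$ with $\ell(u_0)\ge1/2$. For $\rho\ge1$ and $t\le1/\rho$, concavity gives $\omega(t)\ge\rho t\,\omega(1/\rho)$. Therefore

$$A(\rho)\ge\frac12\int_0^{u_0/\rho}\omega(t)\,dt\ge\frac{u_0^2}{4}\cdot\frac{\omega(1/\rho)}{\rho}.$$

Integrating over $\rho\ge1$ shows that $I<\infty$.

*(i) ⇒ (ii).* Define $(\mathcal Af)(u)=\int_0^1\omega(t)f(ut)\,dt$ for $u\ge0$. This operator preserves the class of non-negative, non-increasing, continuous functions on $[0,\infty)$. On that class, $\|\mathcal Af\|_\infty\le\|f\|_\infty$ and $\|\mathcal Af\|_1=I\|f\|_1$. With $f_0(u)=e^{-u}$, the series

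$$f=\sum_{j\ge0}(2I)^{-j}\mathcal A^jf_0$$

therefore converges uniformly and in $L^1$. Moreover, $\mathcal Af=2I(f-f_0)\le2If$.

Put $\ell=f/f(0)$ on $[0,\infty)$ and $\ell=1$ on $(-\infty,0)$. Then $L(u)=\int_u^\infty\ell$ is a non-negative regular loss. It satisfies $A=\mathcal A\ell\le2I\ell\le4IB$, so it is rate-optimal by Theorem 3(b). ∎

### A.8 Proof of Theorem 5

Write $P_n$ and $\mathrm E_n$ for empirical probabilities and averages, and let $w^*$ attain $\mathrm{OPT}$. We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1) in the following form. Let a class of events have shatter coefficient $\Pi$ on $2n$ points, and put $\xi=\log(4\Pi/\delta')/n$. With probability at least $1-2\delta'$, every event $U$ in the class satisfies

$$P_n(U)\le2P(U)+4\xi,\qquad P(U)\le2P_n(U)+4\xi. \tag{14}$$

We apply this to all Boolean combinations of six affine half-spaces and the event $\{Y=1\}$, with $\delta'=\delta/4$. Then $\log\Pi\le Cp\log n$, so $\xi\le C\zeta$.

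Next we control the tails. For unit $e$, we have $\operatorname{pr}(|e^TX|>t)\le Ce^{-2at}$. With $H=a^{-1}\log n$, this gives

$$\mathrm E(|e^TX|-H)_+\le C/n,\qquad\mathrm E\exp\{a(|e^TX|-H/2)_+\}\le1+C/n.$$

Take a $1/2$-net of the unit sphere with at most $5^p$ points. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ we have $\mathrm E_n(|e^TX|-H/2)_+\le C\zeta$ for all $e$ in the net. The unit ball lies in twice the convex hull of the net, so convexity gives

$$\sup_{\|e\|=1}\mathrm E_n(|e^TX|-H)_+\le C\zeta.$$

Work on the intersection of the two events. Let $U$ be $N$, a disagreement set $D$, or a level set $\{W>z\}$, which is a slab or a trivial set. Apply (14) to $U\cap\{|e^TX|>t\}$, integrate over $0\le t\le H$, and add the tail bounds. For $W$, integrate also over $0\le z\le1$. For each $V\in\{\mathbb 1_N,\mathbb 1_D,W\}$, uniformly in $e$, $w$ and $\rho$, we obtain

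$$\mathrm E_n[V|e^TX|]\le2\,\mathrm E[V|e^TX|]+C\zeta\log n,\qquad\mathrm E[V|e^TX|]\le2\,\mathrm E_n[V|e^TX|]+C\zeta\log n. \tag{15}$$

Put $\epsilon_n=\tau(\eta)+\zeta\log n$, and apply Lemma 1 to $P_n$ and $\hat\beta_\lambda$. By (15) and Lemma 2(i), the empirical value of $\epsilon$ is at most $C\epsilon_n$. Transferring (7) and (8) to $P$ by (15) gives

$$\max\big\{\mathrm E[W|w^{*T}X|],\ \mathrm E[\mathbb 1_D|w^{*T}X|]\big\}\le C\epsilon_n+4\lambda\rho\cos\theta$$

and, when $0<\theta<\pi/2$,

$$\mathrm E[\mathbb 1_D|v^TX|]\le4\,\mathrm E[W|v^TX|]+C\epsilon_n\le C\{A(\rho)+\epsilon_n\}.$$

The last step uses Lemma 2(iv) with $\omega=\omega_0$. These are the inequalities used in Section A.3, with $\epsilon_n$ in place of $\tau(\eta)$, and that argument completes the proof. ∎
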